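# Why Message Passing Is Efficient: Polylogarithmic-Size Graph Neural Network Potentials for Kohn–Sham Energy Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the size that a graph neural network interatomic potential needs in order to reproduce a first-principles potential energy surface. The target is the self-consistent Kohn–Sham free energy of bulk matter at positive electronic temperature, in the continuum and with the bare Coulomb interaction. With a fixed cutoff, $O(\log(1/\delta))$ layers and polylogarithmically many weights give site energies, forces and derivatives of any fixed order to accuracy $\delta$. The bound is independent of the number of atoms and needs no genericity. It is unconditional for the Hartree model at every positive temperature, and for local exchange–correlation above a threshold temperature. Otherwise it holds on every stable branch of solutions. The logarithmic depth is optimal. We deduce a rate for DPA3 and a polylogarithmic bound on the amount of training data.

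## 1. Introduction

Machine-learned interatomic potentials built on graph neural networks (GNNs) are trained on density functional theory and then used in its place. They pass messages over a few ångströms, and their size is modest for a function of thousands of coordinates. The potential energy surface (PES) they imitate is defined by a nonlinear equation with an interaction of infinite range. How large must such a network be to reach accuracy $\delta$?

Completeness theory shows that some size is enough. Dym and Maron [6] proved universality on fully connected point clouds, and Sverdlov and Dym [18] proved generic separation on sparse graphs. Our starting point is the work of Ming and Wang [13]. Under overlap and connectivity conditions, they proved that multi-layer 3-body networks, including DPA3 [22], approximate any continuous PES of finite range on compact sets of generic configurations. They leave open the rate, the necessary feature dimension, and the approximation of forces and Hessians.

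A second line of work derives properties of the PES from electronic structure. Exponential locality is known for tight binding [3] and for the Thomas–Fermi–von Weizsäcker model [14]. Thomas, Chen and Ortner [20] proved exponential convergence in the body order for tight binding, and observed that a self-consistent field iteration resembles a recurrent network. Coulomb interactions are treated in [19] through auxiliary variables and an explicit long-range term. For the continuum Hartree model at positive temperature, Levitt [10] proved that small defects in a crystal are screened, and Chenn and Zhang [4] treated small disorder.

Bounds on range and body order do not by themselves produce a small model. A general polynomial of degree $\log(1/\delta)$ in $\log^3(1/\delta)$ coordinates has more coefficients than any power of $1/\delta$. We know of no published size bound for finite-cutoff networks approximating a self-consistent continuum model. We prove the following one.

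**Main result (see Theorem 5.1).** *On any stable branch of the Kohn–Sham equations, a GNN with fixed cutoff, $O(\log(1/\delta))$ layers, feature dimension $O(\log^6(1/\delta))$ and $O(\log^p(1/\delta))$ weights approximates the PES to accuracy $\delta$ in $C^k$. The exponent $p$ is absolute. In the Hartree model, and with local exchange–correlation at high temperature, one such network serves all bulk configurations of all sizes.*

The proof has two main parts. First, a single site energy is computed by a small arithmetic circuit that reads the atomic density in a ball of logarithmic radius. Second, this density is recovered from linear message passing. Messages count each atom once for every path that reaches it, and we cancel these unknown multiplicities by dividing two Gaussian blurs.

Emulating an iterative solver by a network is an established method for elliptic equations [9, 11]. Our features are moment tensors [16], translated as in the fast multipole method [8], and our readout averages over frames as proposed by Pozdnyakov and Ceriotti [15].

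§2 defines the PES and the network. §3 establishes locality and verifies stability in the two unconditional cases. §4 constructs the circuits. §5 proves the theorem and states its consequences, two of which are proved in the supplementary materials. §6 discusses limitations.

## 2. Kohn–Sham Surfaces and Graph Neural Network Potentials

### 2.1. The potential energy surface

Write $\Delta\boldsymbol r_{ji}=\boldsymbol r_i-\boldsymbol r_j$ and $d_{ji}=|\Delta\boldsymbol r_{ji}|$. Let $B_r$ be the ball of radius $r$ about the origin.

**Definition 2.1 (Bulk configurations).** Fix a finite set $\mathcal Z$ of types and $r_0,R_0>0$. The class $\mathcal X$ consists of all periodic configurations $X=\{(\boldsymbol r_i,z_i)\}$ in $\mathbb R^3$ in which distinct atoms are at least $r_0$ apart and every closed ball of radius $R_0$ contains an atom. The periodic cell is arbitrary.

Let $g(x)=(\pi\sigma^2)^{-3/2}e^{-x\cdot x/\sigma^2}$. The atomic density $\nu_X=(\nu_z)_{z\in\mathcal Z}$, the ionic charge and the short-range pseudopotential are
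$$\nu_z=\sum_{i:\,z_i=z}g(\cdot-\boldsymbol r_i),\qquad m=\sum_z\mu_z*\nu_z,\qquad U=\sum_z\mu_z'*\nu_z .$$
Here $\mu_z,\mu'_z$ are $O(3)$-invariant real measures that integrate $e^{|x|}$, and $\mu_z$ is nonnegative and nonzero. This covers the local part of the pseudopotentials of [7].

Fix an inverse temperature $\beta\in(0,\infty)$. For a bounded potential $V$ put $H=-\Delta+V$ and $A=e^{-\beta H}$ on $L^2(\mathbb R^3)$, and define
$$\varrho[V](x)=\frac{A}{1+A}(x,x),\qquad \omega[V](x)=-\beta^{-1}\log(1+A)(x,x),\qquad M[V]=-D\varrho[V].$$
Let $e_{\rm xc}$ be real analytic on $(0,\infty)$ and $v=e_{\rm xc}'$. The Hartree, or reduced Hartree–Fock, model is $e_{\rm xc}=0$. The Kohn–Sham equations at positive temperature [12] for $w=(\varphi,\rho)$ are
$$-\Delta\varphi=4\pi(\rho-m),\qquad \rho=\varrho[V],\qquad V=U+\varphi+v(\rho).\tag{2.1}$$
The chemical potential is absorbed in $\varphi$, and periodic solutions are neutral. With $G=(1-\Delta)^{-1}$, the equations read $w=T(w,\nu)$, where
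$$T=\bigl(G(\varphi+4\pi(\rho-m)),\ \varrho[V]\bigr),\qquad K:=D_wT=\begin{pmatrix}G&4\pi G\\-M&-Mv'(\rho)\end{pmatrix}.\tag{2.2}$$
The free energy density is $e=\omega[V]-\tfrac12\varphi(\rho+m)-\rho v(\rho)+e_{\rm xc}(\rho)$. The site energies
$$\varepsilon_j=\mathcal E(w,\nu)(\boldsymbol r_j),\qquad \mathcal E=g*\frac{e}{\sum_z\nu_z},\tag{2.3}$$
add up over a cell to the free energy of that cell.

With exchange–correlation, (2.1) may have several solutions, so a branch must be selected.

**Definition 2.2 (Stable branch).** Let $\mathcal K\subset\mathcal X$ be closed under Euclidean isometries. A *stable branch* on $\mathcal K$ is a choice of real solutions $w_X$, $X\in\mathcal K$, covariant under isometries, such that for some $C_*\ge1$:

- **(S1)** $|\varphi_X|\le C_*$ and $C_*^{-1}\le\rho_X\le C_*$.
- **(S2)** At $(w_X,\nu_X)$, the operator $I-K$ has an inverse of norm at most $C_*$ on $L^2(\mathbb R^3)^2$.
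- **(S3)** For every $\eta>0$ there is $r$ such that $|\nu_X-\nu_{X'}|\le1/r$ on $B_r$ implies $|w_X(0)-w_{X'}(0)|\le\eta$.

Condition (S2) is linear stability. Condition (S3) is continuity of the selection, with no rate. Proposition 3.5 continues the branch to small displacements of individual atoms, which defines the derivatives of $\varepsilon_j$.

### 2.2. The network

Fix $k\ge1$, a cutoff $r_c>2R_0$ and $b\in(2R_0,r_c)$. Let $s:[0,\infty)\to[0,1]$ be a $C^k$ switch function equal to $1$ on $[0,b]$ and to $0$ on $[r_c,\infty)$.

*Message passing.* A node feature is a linear functional on tuples $P=(P_z)$ of polynomials of degree at most $\ell$ on $\mathbb R^3$. It is stored as its $d=|\mathcal Z|\binom{\ell+3}{3}$ moments. Set
$$\boldsymbol n_j^{(0)}(P)=P_{z_j}(0),\qquad \boldsymbol n_j^{(l+1)}(P)=\boldsymbol n_j^{(l)}(P)+\sum_{i\ne j}s(d_{ji})\,\boldsymbol n_i^{(l)}\bigl(P(\cdot+\Delta\boldsymbol r_{ji})\bigr).\tag{2.4}$$
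This is a tensor field convolution [21] in Cartesian form. By induction,
$$\boldsymbol n_j^{(L)}(P)=\sum_aW_{ja}P_{z_a}(\Delta\boldsymbol r_{ja}),\qquad W=\bigl((s(d_{ji}))_{j,i}\bigr)^L.\tag{2.5}$$

*Readout.* Each ordered pair $i,i'$ of neighbors not collinear with $j$ gives two frames $F=(e_1,e_2,\pm e_1\times e_2)$, by Gram–Schmidt on $\Delta\boldsymbol r_{ji},\Delta\boldsymbol r_{ji'}$. Give each the weight
$$s(d_{ji})\,s(d_{ji'})\,s_\times(|\Delta\boldsymbol r_{ji}\times\Delta\boldsymbol r_{ji'}|^2),$$
where $s_\times$ is $C^k$ with values in $[0,1]$, vanishes near $0$, and equals $1$ from $(b-2R_0)^4$ on.

Some weight equals $1$. Indeed, for each unit vector $u$, the ball of radius $R_0$ about $\boldsymbol r_j+(b-R_0)u$ contains an atom $i$ with $d_{ji}\le b$ and $\Delta\boldsymbol r_{ji}\cdot u\ge b-2R_0$. A second application with $u\perp\Delta\boldsymbol r_{ji}$ gives $i'$.

Let $q_F$ be the normalized weights, and let $F^T\boldsymbol n$ denote the moments in the frame $F$. The predicted site energy is
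$$\varepsilon_{\theta,j}=\sum_Fq_F\,f_\theta\bigl(F^T\boldsymbol n_j^{(L)}\bigr),\tag{2.6}$$
where $f_\theta$ is a multi-layer perceptron (MLP) with any smooth non-affine activation. The potential is $C^k$, is exactly invariant, and depends only on atoms within $Lr_c$ of $j$.

Below, $C,c,\gamma$ and the constants in $O(\cdot)$ may depend on the model, on $r_0,R_0$, on the branch, on the switch functions and on $k$. They never depend on $X$ or $\delta$. Exponents called $p$ are absolute and may grow from one statement to the next.

## 3. Locality of the Kohn–Sham Map

### 3.1. The density map

We work with bounded Borel functions under the supremum norm $\|\cdot\|$. For a small $\gamma\in(0,\frac14]$ put
$$\|u\|_x=\sup_ye^{-\gamma|x-y|}|u(y)|.$$
For a linear operator $\mathcal L$, let $[\![\mathcal L]\!]$ be the least $C$ such that $|\mathcal Lu(x)|\le C\|u\|_x$ for all $u$ and $x$. Then $\|\mathcal Lu\|_x\le[\![\mathcal L]\!]\|u\|_x$, so this norm is submultiplicative. It does not grow when $\gamma$ is decreased, which we do finitely often.

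A kernel is *short-ranged* if it is bounded by $Ce^{-c|x-y|}/|x-y|$. Sums, products and transposes of short-ranged operators are short-ranged. The next lemma is the argument of Combes and Thomas [5].

**Lemma 3.1 (Local inverses).** *If $K$ is short-ranged and $I-K$ has an inverse of norm at most $C$ on $L^2$, then $I-K$ is invertible on bounded functions and $[\![(I-K)^{-1}]\!]\le C'$.*

*Proof.* Let $\varpi=e^{-2\gamma|\cdot-x|}$. By Schur's test, $\varpi K\varpi^{-1}-K$ has norm $O(\gamma)$ on $L^2$. For small $\gamma$, the operator $I-K$ is therefore invertible on $\{u:\varpi u\in L^2\}$. This space contains the bounded functions and does not depend on $x$. If $u=f+Ku$, the Cauchy–Schwarz inequality gives
$$|u(x)|\le|f(x)|+C\|\varpi u\|_{L^2}\le|f(x)|+C\|\varpi f\|_{L^2}\le C\|f\|_x.\qquad\square$$

Let $\Gamma_t(x)=(4\pi t)^{-3/2}e^{-|x|^2/4t}$. For bounded $V$, the kernel of $e^{-tH}$ is continuous and symmetric, and is given by the Feynman–Kac formula [17]
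$$e^{-tH}(x,y)=\Gamma_t(x-y)\,\mathbb E\exp\Bigl(-\int_0^tV(\mathsf b_{t'})\,dt'\Bigr),\tag{3.1}$$
where $\mathsf b$ is the Brownian bridge from $x$ to $y$.

**Lemma 3.2 (Density map).** *For every $V_*$ there is $\eta_*>0$ such that the following hold uniformly on $\mathcal V=\{V:\|\mathrm{Re}\,V\|<V_*,\ \|\mathrm{Im}\,V\|<\eta_*\}$.*

1. *The maps $\varrho$ and $\omega$ are bounded and holomorphic, with short-ranged derivatives. Moreover,*
$$M(x,y)=\int_0^\beta P_t(x,y)P_{\beta-t}(x,y)\,dt,\qquad P_t=e^{-tH}(1+A)^{-1}.\tag{3.2}$$
2. *For every $N$, each of $\varrho[V](x)$ and $\omega[V](x)$ is within $Ce^{-cN}$ of a sum $\sum_{l=1}^Nc_le^{-l\beta H}(x,x)$. The coefficients do not depend on $V$, and $\sum|c_l|\le CN$.*

*Proof.* For $\tau\in[0,1]$ let $N_\tau=A(1+\tau A)^{-1}$. Then $\varrho(x)=N_1(x,x)$ and $\omega(x)=-\beta^{-1}\int_0^1N_\tau(x,x)\,d\tau$.

Put $h=(1+e^{\beta V_*})^{-1}$ and $Z=1-h(1+\tau A)$. For real $V$ we have $0\le Z\le1-h$. By (3.1) and Schur's test, $A$ changes little in operator norm when $V$ acquires a small imaginary part, or when $A$ is conjugated by $e^{c|\cdot-y|}$ with $c$ small. Hence $(1+\tau A)^{-1}=h\sum_nZ^n$ converges geometrically, with or without this weight.

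Write $N_\tau=e^{-\beta H/2}(1+\tau A)^{-1}e^{-\beta H/2}$. The outer factors have Gaussian kernel bounds, so $N_\tau(x,y)$ is holomorphic in $V$ and bounded by $Ce^{-c|x-y|}$. Truncating the series proves part 2, since the coefficients of $Z^n$ as a polynomial in $A$ have absolute sum at most $1$.

Duhamel's formula gives
$$DN_\tau u=-\int_0^\beta P_tuP_{\beta-t}\,dt,\qquad P_t=e^{-tH}(1+\tau A)^{-1}=e^{-tH}-\tau e^{-tH}N_\tau .$$
Thus $|P_t(x,y)|\le C\Gamma_t(x-y)+Ce^{-c|x-y|}$. One of $t,\beta-t$ is at least $\beta/2$, and $\int_0^\infty\Gamma_t(x)\,dt=1/(4\pi|x|)$. This proves part 1. $\square$

### 3.2. Existence of a stable branch

We next verify Definition 2.2 in two cases. The coercivity of $-\Delta+4\pi M$ in Step 3 is the screening mechanism that Levitt [10] analyzed for a fixed crystal.

**Proposition 3.3 (Unconditional stability).** *The whole class $\mathcal X$ carries a stable branch in each of the following cases:*

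- *(a) $e_{\rm xc}=0$, with $\beta$ arbitrary;*
- *(b) $e_{\rm xc}$ is arbitrary and $\beta\le\beta_0$, where $\beta_0>0$ depends on the remaining model data and on $r_0,R_0$.*

*Proof.* On $\mathcal X$ we have uniform bounds $0<m_0\le m\le m_1$ and $|U|\le U_1$. Consider any continuous periodic data $(m,U)$ with these bounds. Replace $v$ by a function $\tilde v\in C^2(\mathbb R)$, bounded with its derivatives. It is zero in case (a) and is chosen below in case (b). Put $U_2=U_1+\|\tilde v\|$, so that $|V-\varphi|\le U_2$.

Let $(\varphi,\rho)$ be a bounded periodic solution. It is continuous. The maximum principle gives $\rho\le m_1$ at a minimum of $\varphi$ and $\rho\ge m_0$ at a maximum.

We use two consequences of the mean value inequalities for a function $u\ge0$ with $u(0)=0$. If $\Delta u\le C'$, its mean over the sphere of radius $r$ is at most $C'r^2/6$. If $|\Delta u|\le C'$, then $u(x)\le6C'|x|^2$, as one sees by averaging over the ball of radius $|x|$ about $x$, which lies in $B_{2|x|}$.

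*Step 1: bounds in case (a).* Place a minimum of $\varphi$ at $0$ and let $u=\varphi-\min\varphi$. Since $\Delta u\le4\pi m_1$, we have $\int_{B_2}u\le C$. Testing the Poisson equation with a cutoff function gives $\int_{B_1}\rho\le C_1$.

Fix $N>4C_1$ orthonormal functions $\psi_i\in C_c^\infty(B_1)$. The operator $H-\min\varphi+U_2$ is nonnegative, and its expectation in each $\psi_i$ is at most some constant $C_2$. Suppose $\min\varphi\le-2C_2$. By Markov's inequality, at least half of the spectral measure of each $\psi_i$ then lies in $\{H\le0\}$, where $A/(1+A)\ge\frac12$. This gives $\int_{B_1}\rho\ge N/4$, a contradiction. Hence $\varphi\ge-C$. By (3.1), $\rho(x)\le A(x,x)\le C$, and so $|\Delta\varphi|\le C$.

Now place a maximum at $0$. Then $\varphi(x)\ge\max\{-C,\max\varphi-C|x|^2\}$. Inserting this in (3.1) bounds $A(0,0)$ by a quantity that tends to zero as $\max\varphi\to\infty$. Since $A(0,0)\ge\rho(0)\ge m_0$, we get $\varphi\le C$. Finally $\rho(x)\ge cA(x,x)\ge c$.

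*Step 2: bounds in case (b).* Assume that $\beta$ is small and $\beta U_2\le1$. In this step the constants depend only on $m_0,m_1$.

Place a minimum at $0$ and put $\kappa=e^{-\beta\min\varphi}$, so that $A\le3\kappa$. The bridge from $0$ to $0$ has radial marginals. Jensen's inequality in (3.1) and the bound on spherical means therefore give $A(0,0)\ge c\,\Gamma_\beta(0)\kappa$. Thus
$$m_1\ge\rho(0)\ge c\,\Gamma_\beta(0)\,\frac{\kappa}{1+3\kappa}.$$
Since $\Gamma_\beta(0)$ is large, $\Gamma_\beta(0)\kappa\le C$. It follows that $\rho\le C$ and $|\Delta\varphi|\le C$. At a maximum,
$$m_0\le3\,\Gamma_\beta(0)e^{-\beta\max\varphi}\,\mathbb E\exp\Bigl(C\int_0^\beta|\mathsf b_t|^2dt\Bigr)\le C\,\Gamma_\beta(0)e^{-\beta\max\varphi}.$$
So $c\le\Gamma_\beta(0)e^{-\beta V}\le C$. This condition on $V$ is convex, and by (3.1) it implies $\rho_0\le\varrho[V](x)\le A(x,x)\le\rho_1$ for constants $\rho_0,\rho_1>0$.

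Choose $\tilde v=v$ on $[\rho_0/2,2\rho_1]$. Then choose $\beta_0$ to meet the conditions above together with $\beta_0\rho_1\|\tilde v'\|\le\frac12$. Solutions of the modified equations now solve (2.1).

*Step 3: invertibility.* Let $V$ obey the bounds just proved, and let $u$ be a real test function. By (3.2),
$$\langle u,Mu\rangle=\int_0^\beta\mathrm{tr}(uP_tuP_{\beta-t})\,dt\ge0.$$
The trace is monotone in each of the two positive operators, and $cA\le P_t\le e^{-tH}$. Using $2u(x)u(y)=u(x)^2+u(y)^2-(u(x)-u(y))^2$ and the Gaussian bounds from (3.1), we obtain
$$\langle u,Mu\rangle\ge c\iint u(x)u(y)A(x,y)^2\ge c\|u\|_{L^2}^2-C\|\nabla u\|_{L^2}^2,\qquad \langle u,Mu\rangle\le\beta\int u(x)^2A(x,x).$$
A small multiple of the first bound, combined with $M\ge0$, gives
$$\mathcal A:=-\Delta+4\pi M\ge c.\tag{3.3}$$
These estimates persist when $M$ is averaged over such potentials.

Let $\bar K$ be the matrix (2.2) formed with such an average $M$, and with any real function $q$ satisfying $|q|\le\|\tilde v'\|$ in place of $v'(\rho)$. The equation $(I-\bar K)(\psi,\rho')=(f_1,f_2)$ is equivalent to
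$$\psi=\mathcal A^{-1}(1-\Delta)f_1+4\pi\mathcal A^{-1}(f_2-Mq\rho'),$$
$$\rho'+(M-4\pi M\mathcal A^{-1}M)q\rho'=f_2-4\pi M\mathcal A^{-1}f_2-M\mathcal A^{-1}(1-\Delta)f_1 .$$
The operator $\mathcal A^{-1}(1-\Delta)=I+\mathcal A^{-1}(1-4\pi M)$ is bounded. Since $\mathcal A\ge4\pi M$, we have $0\le M-4\pi M\mathcal A^{-1}M\le M$. In case (a), $q=0$. In case (b), $M\le\beta\rho_1$ and $\beta\rho_1\|q\|\le\frac12$. In both cases $I-\bar K$ has a uniformly bounded inverse on $L^2$.

*Step 4: conclusion.* Take two periodic solutions, possibly with different cells and data. Average $M$ along the segment between their potentials, and $\tilde v'$ along the segment between their densities. This gives
$$(I-\bar K)(w-w')=\bigl(-4\pi G(m-m'),\,-M(U-U')\bigr).$$
By Lemma 3.1,
$$|w(x)-w'(x)|\le C\|(m-m',U-U')\|_x.\tag{3.4}$$
This yields uniqueness, covariance and (S3).

For existence, consider the data $(tm+(1-t)m_0,\,tU)$ for $t\in[0,1]$. At $t=0$ there is a constant solution. The set of $t$ admitting a solution with the given cell is open by the implicit function theorem and closed by (3.4). Steps 1–3 give (S1) and (S2). $\square$

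### 3.3. A local contraction

From now on, fix a stable branch on $\mathcal K$.

**Definition 3.4 (Local map).** A *local map* is a finite composition of the following operations on bounded functions:

- pointwise polynomials;
- pointwise application of $e_{\rm xc}$, $v$, $v'$ or $t\mapsto1/t$;
- convolution with a measure that integrates $e^{|x|/2}$;
- the maps $\varrho$, $\omega$ and $(V,u)\mapsto M[V]u$.

We use local maps only on complex balls about the points $(w_X,\nu_X)$, with a radius independent of $X$. The radius is so small that the argument of each operation stays a fixed distance inside its domain. For the second group, that domain is a thin Bernstein ellipse about a compact interval of $(0,\infty)$. For the potentials in the last group it is $\mathcal V$.

A local map $\mathcal F$ commutes with translations, is bounded and holomorphic, and satisfies $[\![D\mathcal F]\!]\le C$. Only the $V$-derivative of $M[V]u$ needs comment. In the direction $u'$ it equals $\partial_tM[V+tu]u'$ at $t=0$, by the symmetry of second derivatives, so Cauchy's estimate applies. Both $T$ and $\mathcal E$ are local maps.

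**Proposition 3.5 (Local contraction).** *There are a local map $S$ and $\eta,\eta'>0$ such that, for $X\in\mathcal K$ and complex $w,\nu$ with $\|w-w_X\|\le\eta$ and $\|\nu-\nu_X\|\le\eta'$,*
$$[\![D_wS]\!]\le\tfrac18,\qquad\|S(w,\nu)-w_X\|\le\eta/4 .$$
*The fixed point $w[\nu]$ of $S(\cdot,\nu)$ is holomorphic in $\nu$. It is the only solution of $w=T(w,\nu)$ in this ball.*

*Proof.* Consider the local map $J=w-h(I-K)^T(w-T)$, with $h\in(0,1)$ small. Its $w$-derivative at $(w_X,\nu_X)$ is
$$\mathcal L=I-h(I-K)^T(I-K)=(1-h)I+hK',$$
where $K'$ is short-ranged. By (S2), $\mathcal L$ is self-adjoint on $L^2$ with spectrum in $[0,1-h/C_*^2]$.

For $|\zeta|\ge q_0:=1-h/(2C_*^2)$, Lemma 3.1 applied to $hK'/(\zeta-1+h)$ gives $[\![(\zeta-\mathcal L)^{-1}]\!]\le C$. By Cauchy's formula, $[\![\mathcal L^N]\!]\le Cq_0^N\le\frac1{16}$ for a fixed $N$.

Let $S$ be the $N$-fold iterate of $J(\cdot,\nu)$. Cauchy's estimates give $[\![D_wS-\mathcal L^N]\!]\le C(\eta+\eta')$. Both asserted bounds follow on taking $\eta$ small and then $\eta'$ much smaller.

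The fixed point is unique, holomorphic in $\nu$, and within $C\eta'$ of $w_X$. Its image under $J$ is a fixed point of $S$ in the same ball, so $J$ fixes it. The operator $(I-K)^T$ remains invertible on $L^2$ there, by Cauchy's estimate for its kernel. By Lemma 3.1 it is injective on bounded functions, so $w=T(w,\nu)$. Conversely, every solution is fixed by $J$ and hence by $S$. $\square$

Fix $a_0\in(0,\frac12]$ so small that complex displacements of the atoms of size at most $2a_0$ change $\nu_X$ by less than $\eta'$. For a small displacement $u$, define $\varepsilon_j(X+u)$ by (2.3) with $w=w[\nu_{X+u}]$. By uniqueness and (S3), this is invariant under isometries. Translating so that atom $j$ stays fixed shows that it is bounded and holomorphic for $\sup_i|u_i|<c$.

## 4. Circuit Approximation of Site Energies

A *circuit* is a sequence of additions and multiplications applied to inputs and complex constants. Its *size* is the number of operations. Throughout, $\lambda$ is a large integer and $\mathbb G=\lambda^{-2}\mathbb Z^3$.

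We use the entire function $\chi_R=1_{B_R}*\pi^{-3/2}e^{-x\cdot x}$. On $\mathbb R^3$ it takes values in $[0,1]$ and differs from $1_{B_R}$ by at most $Ce^{-||x|-R|}$. Moreover,
$$|\chi_R(x+iy)|\le e^{|y|^2}\chi_R(x),\qquad|1-\chi_R(x+iy)|\le e^{|y|^2}(1-\chi_R(x)).\tag{4.1}$$

### 4.1. A single local map

Call an argument $u$ of a local map $\mathcal F$ *regular* if it extends holomorphically to the strip $|\mathrm{Im}\,x|<a_0$ and all translates $u(\cdot+iy)$ with $|y|<a_0$ lie in the domain of $\mathcal F$. Then $\zeta\mapsto\mathcal F[u(\cdot+\zeta)](0)$ is a bounded holomorphic extension of $\mathcal F[u]$. In the same way, every operation inside $\mathcal F$ receives a regular argument.

**Lemma 4.1 (Evaluation from samples).** *For every local map $\mathcal F$ there is a circuit of size $O(\lambda^p)$ with the following property. Given the values of a regular $u$ on $\mathbb G\cap B_{C\lambda}$, with complex errors at most $\delta'\le c$, it returns $\mathcal F[u](0)$ with error at most $C(\delta'+e^{-\lambda})$.*

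*Proof.* It suffices to treat one operation. For a composition, evaluate the operations in turn at all $O(\lambda^9)$ grid points of successively smaller balls. The sizes add, so $p$ does not depend on the number of operations. Pointwise functions are handled by Chebyshev expansions of degree $O(\lambda)$. It remains to treat the last two groups in Definition 3.4.

*Step 1: reduction to trigonometric polynomials.* Let $\Lambda=C_0\lambda$, with $C_0$ a large multiple of $4$, and put
$$u_{\rm per}=\sum_{n\in\Lambda\mathbb Z^3}(\chi_{\Lambda/4}u)(\cdot+n).$$
On $\mathbb R^3$ its values are convex combinations of $0$ and values of $u$, so potentials stay inside $\mathcal V$. By (4.1) it is bounded in the strip. Its Fourier coefficient at frequency $\xi$ is therefore $O(e^{-a_0|\xi|})$.

There are $4N=\Lambda\lambda^2$ grid nodes per period on each axis. On each axis, apply discrete convolution with the de la Vallée Poussin kernel $2\mathsf F_{2N}-\mathsf F_N$, where $\mathsf F_N$ is the Fejér kernel of degree $N-1$. The resulting operator has norm at most $27$ from grid values to $L^\infty$, and it reproduces trigonometric polynomials of degree $N$ in each variable.

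Apply this operator to $\chi_{\Lambda/4}$ times the inputs on the centered period cube, and call the result $u^\sharp$. The coefficient bound gives $\|u^\sharp-u_{\rm per}\|\le C(\delta'+e^{-\lambda})$. On $B_{\Lambda/8}$ we have $u_{\rm per}=u+O(e^{-\Lambda/8})$. Hence, for $C_0\ge8/\gamma$,
$$\|u^\sharp-u\|_0\le C(\delta'+e^{-\lambda}).$$
The domains of these operations are convex and $[\![D\mathcal F]\!]\le C$, so we may replace $u$ by $u^\sharp$.

The function $u^\sharp$ has $O(\lambda^9)$ Fourier coefficients, at frequencies $O(\lambda^2)$. They are linear in the inputs, and their absolute sum is $O(\lambda^{9/2})$ by Parseval's identity. This settles convolutions. The value $M[V]u$ is a difference quotient of $\varrho$ with step $e^{-\lambda}$, up to $O(e^{-\lambda})$. By Lemma 3.2 it now suffices to compute $e^{-tH}(0,0)$ within $O(e^{-3\lambda})$, for $\beta\le t\le C\lambda$ and a trigonometric potential $V$ of this kind.

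*Step 2: the heat kernel.* By (3.1), passing to the torus of side $\Lambda$ costs at most $e^{-3\lambda}$ when $C_0$ is large. On the torus, the Dyson series for the kernel at $(0,0)$ is
$$\Lambda^{-3}\sum_{r\ge0}(-1)^r\sum_{\xi_0,\dots,\xi_r}\ \prod_{i=1}^r\hat V(\xi_i-\xi_{i-1})\int_{t_0+\dots+t_r=t}e^{-\sum_it_i|\xi_i|^2}.$$
Restricting all $\xi_i$ to $|\xi_i|\le\lambda^8$ gives $\Lambda^{-3}\mathbf 1^Te^{-t\hat H}\mathbf 1$, where $\hat H$ is the plane-wave Galerkin matrix.

Put $\bar\xi=\sum t_i\xi_i/t$, so that $\sum t_i|\xi_i|^2\ge\beta|\bar\xi|^2$. For fixed times and differences $\xi_i-\xi_{i-1}$, the vector $\bar\xi$ runs over a shifted lattice, and $\Lambda^{-3}\sum e^{-\beta|\bar\xi|^2/2}\le C$. Let $\Theta=t\sum|\hat V|=O(\lambda^{11/2})$. The terms with $r>c\lambda^6$ contribute at most
$$C\sum_{r>c\lambda^6}\Theta^r/r!\le C\,2^{-c\lambda^6}e^{2\Theta}.$$
For $c$ small, every omitted term with $r\le c\lambda^6$ has $|\bar\xi|\ge\lambda^8/2$. These terms contribute at most $Ce^{\Theta-\beta\lambda^{16}/8}$. Both errors are below $e^{-3\lambda}$.

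Finally, $t\hat H$ has dimension $O(\lambda^{27})$ and norm $O(\lambda^{17})$. So $O(\lambda^{17})$ terms of the exponential series suffice. $\square$

### 4.2. The self-consistent site energy

Iterating $S$ on the order of $\lambda$ times would read data up to a distance of order $\lambda^2$. A window keeps the radius linear in $\lambda$.

**Proposition 4.2 (Site energy circuit).** *After decreasing $\eta'$ and $a_0$, there is a circuit $\mathcal C$ of size $O(\lambda^p)$, with inputs indexed by $\mathcal Z\times(\mathbb G\cap B_{C_1\lambda})$, that has the following property. Let $X\in\mathcal K$, and let $\nu$ be holomorphic in the strip with $\|\nu(\cdot+iy)-\nu_X\|<\eta'$ for $|y|<a_0$. If the inputs are within $e^{-\lambda}$ of the values of $\nu$, then the output is within $Ce^{-c\lambda}$ of $\mathcal E(w[\nu],\nu)(0)$.*

*Proof. Step 1: an initial guess.* The functions $\nu_X$ are uniformly bounded and uniformly Lipschitz, so their closure under locally uniform convergence is compact. By (S3), the map $\nu_X\mapsto w_X(0)$ extends continuously to this closure. By the Stone–Weierstrass theorem it is within $\eta/8$ of a polynomial in finitely many point values.

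Translating this polynomial defines a local map $w^0[\nu]$, independent of $\lambda$. By covariance, and after decreasing $\eta'$, we have $\|w^0[\nu]-w_X\|\le\eta/4$ whenever $\|\nu-\nu_X\|\le\eta'$.

*Step 2: the windowed iteration.* Let $R=\lfloor c_1\lambda\rfloor$, with $c_1\le1$ chosen below, and set
$$w^{l+1}=\chi_R\,S(w^l,\nu)+(1-\chi_R)\,w^0 .$$
By (4.1), $|\chi_R|+|1-\chi_R|\le2$ in the strip. Induction and Proposition 3.5 show that all imaginary translates of $w^l$ lie within $\eta/2$ of $w_X$. So every pair $(w^l,\nu)$ is regular. On $\mathbb R^3$,
$$\|w^{l+1}-w[\nu]\|_0\le\tfrac18\|w^l-w[\nu]\|_0+Ce^{-\gamma R}.$$
Hence $\mathcal E(w^R,\nu)(0)$ is within $Ce^{-\gamma R}$ of the target.

*Step 3: the circuit.* Keep approximate values of $w^l$ at the grid points of a ball of radius $C\lambda$. Inside $B_{2\lambda}$, update them by Lemma 4.1. Outside, retain the values of $w^0$, at a cost of $Ce^{-\lambda}$. The errors satisfy $\delta'_{l+1}\le C(\delta'_l+e^{-\lambda})$, with $C$ independent of $R$. For $c_1$ small they stay below $Ce^{-\lambda/2}$ during all $R$ steps. A last application of Lemma 4.1 evaluates $\mathcal E$. $\square$

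### 4.3. Recovering the density from messages

The circuit $\mathcal C$ needs the atomic density, whereas (2.5) provides moments with the unknown weights $W_{ja}$. Set
$$L=\lceil(C_1+2)\lambda/(b-2R_0)\rceil .$$
If $d_{ja}\le(C_1+2)\lambda$, cut the segment from $j$ to $a$ into $L$ equal pieces and choose an atom within $R_0$ of each interior division point. Consecutive atoms of this chain are at most $b$ apart, so
$$W_{ja}\ge1\quad\text{whenever }d_{ja}\le(C_1+2)\lambda.\tag{4.2}$$
Each atom has boundedly many neighbors. Hence the weights and their derivatives up to order $k$ are bounded by $e^{C\lambda}$.

**Lemma 4.3 (Removing the path weights).** *For every fixed $\kappa\ge1$ and all large $\lambda$, there are $\ell=O(\lambda^2)$ and a circuit $\mathcal R$ of size $O(\lambda^p)$ with the following property. Let $X\in\mathcal X$ with $\boldsymbol r_j=0$, and let $\mathcal I=\{a:|\boldsymbol r_a|<Lr_c+1\}$. For $a\in\mathcal I$, let $y_a\in\mathbb C^3$ and $W_a\in\mathbb C$ be within $e^{-\lambda/2}$ of $\boldsymbol r_a$ and $W_{ja}$. From the moments $\sum_{a\in\mathcal I}W_aP_{z_a}(y_a)$ of degree at most $\ell$, the circuit returns*
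$$\sum_{a\in\mathcal I,\,z_a=z}g(x-y_a),\qquad z\in\mathcal Z,\quad x\in\mathbb G\cap B_{C_1\lambda},$$
*with error at most $e^{-\kappa\lambda}$.*

*Proof. Step 1: a quotient of two blurs.* Let $t_0=e^{-(\kappa+1)\lambda}$ and $E_a(x)=e^{-\kappa'\lambda(x-y_a)\cdot(x-y_a)}$, with $\kappa'$ a large constant. Define
$$Q_z(x)=\frac{\sum_{z_a=z}W_aE_a(x)^2}{t_0+\sum_aW_aE_a(x)} .$$
Take a real $x$ with $|x|\le(C_1+1)\lambda$, and let $a$ be a nearest atom. All other atoms are at least $r_0/2$ from $x$. For large $\kappa'$ they contribute at most $t_0^3$ to each sum, with or without weights.

Atom $a$ is within $R_0$ of $x$. By (4.2), $|W_a|\ge\frac12$, and $W_aE_a$ has positive real part. Therefore
$$\Bigl|E_a-\frac{W_aE_a^2}{t_0+W_aE_a}\Bigr|=\frac{t_0|E_a|}{|t_0+W_aE_a|}\le2t_0 .$$
Thus $Q_z=\sum_{z_a=z}E_a+O(t_0)$, and the weights have dropped out.

*Step 2: restoring the width.* We have $g(\cdot-y_a)=\tilde g*E_a$, where $\tilde g$ is a Gaussian of squared width $\sigma^2-1/(\kappa'\lambda)$ and mass $O(\lambda^{3/2})$. Replace the convolution by its Riemann sum over the points of $\mathbb G$ within distance $\lambda$. By Poisson summation and Gaussian decay, the error is $O(e^{-c\lambda^2})$. The required outputs are therefore linear combinations of values of $Q_z$, up to $O(\lambda^{3/2}t_0)$.

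*Step 3: the circuit.* As functions of $y_a$, both $E_a$ and $E_a^2$ are products of three one-dimensional Gaussians. Each factor is bounded by $e^{2\kappa'\lambda}$ within distance $1$ of the real axis. That strip contains a Bernstein ellipse of $[-C\lambda,C\lambda]$ with parameter $1+c/\lambda$. Chebyshev expansions of degree $O(\lambda^2)$ thus reach accuracy $e^{-\kappa''\lambda}$, for any prescribed $\kappa''$, on the ellipse of half the height. So the numerator and denominator of $Q_z$ are within $t_0^3$ of affine functions of the moments.

The computed denominator $\zeta$ satisfies $\mathrm{Re}\,\zeta\ge t_0/2$ and $|\zeta|\le e^{C\lambda}$. With $h=t_0e^{-2C\lambda}/2$ we have $|1-h\zeta|^2\le1-ht_0/2$, and
$$\frac1\zeta=h\prod_{n=0}^{N-1}\bigl(1+(1-h\zeta)^{2^n}\bigr)+\frac{(1-h\zeta)^{2^N}}{\zeta}.$$
Taking $N=O(\lambda)$ makes the relative error smaller than $t_0$. $\square$

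## 5. Quantitative Universal Approximation Theorem

Below, $\partial^\alpha$ is any partial derivative with respect to the coordinates of individual atoms.

**Theorem 5.1 (Polylogarithmic approximation).** *Let $\mathcal K$ carry a stable branch. In either case of Proposition 3.3 one may take $\mathcal K=\mathcal X$. Let $r_c>2R_0$ and $k\ge1$. For every $\delta\in(0,\frac12)$ there is a network (2.4)–(2.6) with*
$$L\le C\log(1/\delta),\qquad d\le C\log^6(1/\delta),\qquad\#\theta\le C\log^p(1/\delta),$$
*such that for every $X\in\mathcal K$ and every $\alpha$ with $1\le|\alpha|\le k$,*
$$\sup_j|\varepsilon_{\theta,j}-\varepsilon_j|\le\delta,\qquad\sum_j|\partial^\alpha(\varepsilon_{\theta,j}-\varepsilon_j)|\le\delta .\tag{5.1}$$

For $k\ge2$, this bounds the error in the energy per atom, in every force component and in every Hessian entry.

*Proof.* We first use $\mathrm{Re}(\mathcal C\circ\mathcal R)$ as the readout. Fix $X$, an atom $j$, and a frame $F$ whose weight does not vanish identically near $X$. Let $u$ collect the at most $k$ displacement coordinates involved in $\alpha$, and put $y_a(u)=F(u)^T\Delta\boldsymbol r_{ja}(u)$.

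The vectors defining $F$ are uniformly independent, so $F(u)$ is holomorphic for $|u|<c$. Hence $|y_a(u)-y_a(0)|\le C\lambda|u|$ for $a\in\mathcal I$. Let $\nu^{\mathcal I}(u)$ be the vector of exact sums in Lemma 4.3 for these positions. Atoms outside $\mathcal I$ would contribute only $O(e^{-c\lambda^2})$ to it.

*Step 1: exact samples.* Put $\Psi_1(u)=\mathcal C(\nu^{\mathcal I}(u))-\varepsilon_j(X+u)$.

For complex $|u|\le c/\lambda$, leave the atoms outside $\mathcal I$ at $y_a(0)$. The resulting density satisfies the hypothesis of Proposition 4.2, so $|\Psi_1|\le C$.

For real $u$ in this range, the full configuration $\{y_a(u)\}$ is a small displacement of an isometric copy of $X$. Proposition 4.2 and the invariance of $\varepsilon_j$ give $|\Psi_1|\le\delta_1:=Ce^{-c\lambda}$.

Consider the Taylor polynomial of $\Psi_1$ of degree $2k-1$. On the real ball of radius $tc/\lambda$, with $t$ small, it is bounded by $\delta_1+Ct^{2k}$. Take $t=\delta_1^{1/(2k)}$. Equivalence of norms on polynomials gives
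$$|\partial^\alpha\Psi_1(0)|\le C\lambda^k\delta_1^{1/2},\qquad|\alpha|\le k .$$

*Step 2: samples obtained from messages.* Treat the weights $W_a$ as independent variables. Let $\Psi_2(u,W)$ be the output of $\mathcal C\circ\mathcal R$ minus $\mathcal C(\nu^{\mathcal I}(u))$.

By Proposition 4.2, $\mathcal C$ is bounded within distance $e^{-\lambda}/2$ of $\nu^{\mathcal I}(u)$. Lemma 4.3 and the Schwarz lemma give $|\Psi_2|\le Ce^{(1-\kappa)\lambda}$ on the complex polydisc of radius $e^{-\lambda}$ about $(0,(W_{ja})_a)$.

Now substitute the actual weights $W(u)$. By Cauchy's estimates and the chain rule, the derivatives of $\Psi_2(u,W(u))$ at $0$ up to order $k$ are at most $e^{(C-\kappa)\lambda}$. This $C$ is independent of $\kappa$, because $L$ is. Choose $\kappa=C+2$.

The weights $q_F$ sum to one, are bounded in number, and have bounded $C^k$ norms. Steps 1 and 2 therefore give
$$|\partial^\alpha(\varepsilon_{\theta,j}-\varepsilon_j)|\le Ce^{-c\lambda},\qquad0\le|\alpha|\le k.\tag{5.2}$$

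*Step 3: from circuit to MLP.* Separating real and imaginary parts gives a real circuit of size $N=O(\lambda^p)$. Rescaled first and second differences of the activation converge to $x$ and $x^2$ in $C^k$ on compact sets. By polarization, a bounded number of neurons thus approximates each operation as well as desired.

For fixed $\lambda$, the inputs and their derivatives up to order $k$ are bounded uniformly in $X$. So an MLP of width and depth $O(N)$ preserves (5.2).

*Step 4: summation over sites.* Let $a$ be an atom involved in $\alpha$. If $d_{ja}>Lr_c$, then $\partial^\alpha\varepsilon_{\theta,j}=0$. Applying (5.2) with a parameter equal to a small multiple of $d_{ja}$ shows that $|\partial^\alpha\varepsilon_j|\le Ce^{-cd_{ja}}$ for these sites. There are $O(\lambda^3)$ other sites. The sum in (5.1) is therefore $O(\lambda^3e^{-c\lambda})$. Take $\lambda=\lceil C\log(1/\delta)\rceil$ and recall that $d=O(\ell^3)$. $\square$

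The order of the depth cannot be lowered, whatever the width or the message functions.

**Proposition 5.2 (Optimal depth).** *Consider the Hartree model with one type, $U=0$, $m=Z\nu$ and $X=\mathbb Z^3$. If $Z>0$ is small enough, then for infinitely many $L$, every $C^2$ potential whose site energies depend only on atoms within $Lr_c$ has a Hessian entry with error at least $e^{-2r_c(L+1)}$.*

The proof is in §SM1.

The rate also transfers to DPA3, which has scalar features only, under a quantitative form of genericity. Let $2R_0<b<b'<r_c/2$. Take $s$ supported in $[0,b']$, and take $s$ and $s_\times$ piecewise polynomial, the former in the squared distance. Define
$$\boldsymbol c(r)=s(r)(1,r^2,r^4)^T,\qquad\boldsymbol Y_j=\sum_{i\ne j}\Delta\boldsymbol r_{ji}\,\boldsymbol c(d_{ji})^T .$$
Call $X$ *$\tau$-generic* if $|\det\boldsymbol Y_j|\ge\tau$ for all $j$. Every atom has at least three neighbors within $b$. By the Cauchy–Binet formula, the determinant therefore vanishes only on a null set of environments.

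**Corollary 5.3 (Rate for DPA3).** *Take DPA3 as formulated in [13, §2.5], with both cutoffs equal to $r_c$, smooth switch functions equal to $1$ on $[0,2b']$, and tanh or SiLU activation. For $\delta,\tau\in(0,\frac12)$, a network with $O(\log(1/\delta))$ layers and $O(\log^p(1/(\delta\tau)))$ weights satisfies (5.1) for all $\tau$-generic $X\in\mathcal K$.*

The proof is in §SM2. The size bound also limits the amount of data needed.

**Corollary 5.4 (Training data).** *Take the architecture of Theorem 5.1 with tanh activation. Draw $N\ge2$ independent samples from any distribution on configurations in $\mathcal K$ with a marked atom. Say that $\theta$ fits a sample if each force component on the marked atom has error at most $\delta$. Some $\theta$ fits all samples. With probability at least $1-\eta$, every such $\theta$ fails on a new sample with probability at most*
$$C\,\frac{\log^p(1/\delta)\log N+\log(1/\eta)}{N}.$$

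*Proof.* Existence follows from Theorem 5.1. A predicted force is a linear combination of values and first derivatives of $f_\theta$ at $O(L^3)$ points. The points and coefficients do not depend on $\theta$. Failure is thus decided by $t=O(\log^p(1/\delta))$ arithmetic operations, exponentials and comparisons.

A class of sets decided by $t$ such operations has VC dimension $\mathsf v=O(t^2(\#\theta)^2)$ [1, Theorem 8.14]. With probability at least $1-\eta$, every set of the class that misses the sample has measure $O((\mathsf v\log N+\log(1/\eta))/N)$ [2]. $\square$

## 6. Discussion and perspective

For the Kohn–Sham surfaces considered here, the error of a finite-cutoff network with $\#\theta$ weights decays like $\exp(-c(\#\theta)^{1/p})$, faster than any power. The estimate includes forces and phonons at perfect crystals, and it needs no separate electrostatic term. In the construction, depth supplies the range and the readout solves the electronic problem. We do not claim that trained networks divide the work in this way.

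The result is asymptotic. The exponent $p$ given by the proof is large, the magnitudes of the weights are not controlled, and nothing is said about finding them by optimization. The constants depend on the temperature and on the covering radius. Zero temperature and systems with unbounded vacuum, where screening is incomplete, are outside the theorem.

The model has smeared ions, local pseudopotentials and a local exchange–correlation functional. With exchange–correlation at low temperature, the stable branch is a hypothesis. Natural next questions are the optimal exponents for width and size, and the extension to gradient-corrected functionals and nonlocal pseudopotentials.

## Supplementary Materials

### SM1. Proof of the depth bound

*Proof of Proposition 5.2.* Constants here are independent of $Z\le1$.

*Step 1: the response is of order $Z$.* The lower bound on $\varphi$ in Step 1 of Proposition 3.3 uses only $m\le m_1$. Hence $\varphi\ge-C$ and $|\Delta\varphi|\le C$, and by periodicity $\varphi$ has bounded oscillation. Put $\tau=e^{-\beta\min\varphi}$. By (3.1), $\rho\asymp\tau$, and neutrality gives $\tau\asymp Z$.

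Apply the proof of Lemma 3.2 to $\varphi-\min\varphi$ with this $\tau$. It shows that $M/Z$ is uniformly short-ranged. Moreover, $M1(x)=\beta\bigl(A(1+A)^{-2}\bigr)(x,x)\ge cZ$.

*Step 2: the Hessian.* Let $\partial$ be a derivative in one atomic coordinate. The derivatives of the fields decay exponentially, and the weights in (2.3) form a partition of unity. The identity $\int D\omega[V]u=\int\varrho[V]u$ and Green's formula give the Hellmann–Feynman relation
$$\sum_j\partial\varepsilon_j=\int\partial e=-\int\varphi\,\partial m.$$
Differentiating (2.1) gives $\partial\varphi=-4\pi\mathcal A^{-1}\partial m$. With $g_1=\partial_1g$, the Hessian entry between the first coordinates of the atoms at $0$ and $n\ne0$ is therefore $4\pi Z^2\Phi(n)$, where
$$\Phi(n)=\langle g_1,\mathcal A^{-1}g_1(\cdot-n)\rangle .$$

*Step 3: a pole.* On $L^2(\mathbb R^3/\mathbb Z^3)$ define
$$\mathcal A_t=e^{-tx_1}\mathcal Ae^{tx_1}=-\Delta-2t\partial_1-t^2+4\pi M_t,\qquad h_t=\sum_ne^{-t(x_1-n_1)}g_1(\cdot-n).$$
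By (3.3) and Lemma 3.1, $\mathcal A^{-1}=(I-G(1-4\pi M))^{-1}G$ decays exponentially. So for $t$ in a disc whose radius may depend on $Z$,
$$\sum_n\Phi(n)e^{tn_1}=\int_{[0,1]^3}h_{-t}\,\mathcal A_t^{-1}h_t.\tag{SM1}$$

On a fixed complex disc $|t|<c\le1$, the operator $M_t$ is holomorphic with norm $O(Z)$. The compression of $\mathcal A_t$ to functions of mean zero has a bounded inverse there. The Schur complement on the constants is
$$\mathsf s(t)=-t^2+4\pi\int_{[0,1]^3}M1+O(Z|t|+Z^2).$$
It is real for real $t$, so for small $Z$ it has a zero $t_*\asymp\sqrt Z$.

The mean of $h_t$ is $te^{\sigma^2t^2/4}$. Hence the right side of (SM1) is a holomorphic function plus
$$\frac{\bigl(-te^{\sigma^2t^2/4}+O(Z)\bigr)\bigl(te^{\sigma^2t^2/4}+O(Z)\bigr)}{\mathsf s(t)} .$$
The numerator does not vanish at $t_*$, so there is a pole.

If $4\pi Z^2|\Phi(n)|\le e^{-|n|}$ held for all large $n$, the left side of (SM1) would be holomorphic for $|t|<1$. This inequality therefore fails for infinitely many $n$. For each such $n$, let $L$ be the largest integer with $2Lr_c<|n|$. No site energy of range $Lr_c$ depends on both atoms, so the predicted entry is zero. The error exceeds $e^{-|n|}\ge e^{-2r_c(L+1)}$. $\square$

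### SM2. Proof of the DPA3 corollary

*Proof of Corollary 5.3.* In a DPA3 layer, each directed edge $(j,i)$ first reads the node features at both ends. It then receives a sum over $i'\ne i$ of an MLP of the edges $(j,i)$, $(j,i')$ and their angle. Finally, node $j$ receives a sum over its edges. Each sum is followed by an MLP, and the updates are residual.

As in [13, §SM1], we keep distances and angle cosines in reserved coordinates. New quantities go into unused coordinates. We simulate the network of Theorem 5.1 with cutoff $b'$. Only edges shorter than $2b'$ are needed, and on them the prefactors of DPA3 equal $1$.

*Step 1: local coordinates.* The first layer computes
$$\boldsymbol u_{ji}:=\boldsymbol Y_j^T\Delta\boldsymbol r_{ji}=\sum_{i'\ne j}\boldsymbol c(d_{ji'})\,(\Delta\boldsymbol r_{ji'}\cdot\Delta\boldsymbol r_{ji}),\qquad\boldsymbol Y_j^T\boldsymbol Y_j=\sum_{i\ne j}\boldsymbol u_{ji}\,\boldsymbol c(d_{ji})^T .$$
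For $d_{ji}<b'$, the second layer computes
$$\boldsymbol Y_j^T\boldsymbol Y_i=\sum_{i'\ne i}(\boldsymbol u_{ji'}-\boldsymbol u_{ji})\,\boldsymbol c(d_{ii'})^T,\qquad\boldsymbol u_{jj}=0 .$$
All contributing atoms lie within $2b'$ of $j$, and $d_{ii'}^2$ is given by the law of cosines. The edge itself supplies the term $i'=i$ of the first sum and the term $i'=j$ of the last.

Let $\boldsymbol Y_j=O_jR_j$ be the QR factorization. The factor $R_j$ is the Cholesky factor of $\boldsymbol Y_j^T\boldsymbol Y_j$. So the edge has access to $O_j^T\Delta\boldsymbol r_{ji}$ and $O_j^TO_i$.

*Step 2: simulation.* Node $j$ stores the invariant numbers $O_j^T\boldsymbol n_j^{(l)}$. In these coordinates, a message of (2.4) is an affine substitution in polynomials of degree $\ell$, with the coefficients found in Step 1. This takes $\ell^{O(1)}$ operations, and each update takes one layer. One further layer sums the unnormalized numerator and the denominator of (2.6) over angles. The final MLP divides them.

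*Step 3: size.* Besides circuit operations, we have used piecewise polynomials, and reciprocals and square roots of numbers in $[c\tau^2,C]$. All constants and intermediate values in the circuits of §4 are bounded by $\exp(O(\lambda^p))$. By the chain rule, the $C^k$ sensitivity of the output to errors in the additional operations is at most $\exp(O((\lambda+\log(1/\tau))^p))$. Newton's iterations for the reciprocal and the inverse square root reach the required accuracy in a number of steps polynomial in $\lambda+\log(1/\tau)$.

A $C^k$ piecewise polynomial is a polynomial plus a combination of shifted powers $t_+^n$ with $n\ge k+1$. As $N\to\infty$, both $t^n(1+\tanh Nt)/2$ and $t^{n-1}\mathrm{SiLU}(Nt)/N$ converge to $t_+^n$ in $C^k$ on compact sets. Step 3 of Theorem 5.1 now converts every message function into an MLP of the stated size. Step 4 of that proof applies unchanged. $\square$
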